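# A Short Proof of the Limit Theorems for Kernel Tests on Set-valued Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel tests on set-valued data replace each latent distribution by the finite set of observations drawn from it. Bellot and van der Schaar showed that, when the sets grow fast enough, this replacement leaves the asymptotic distributions of the two-sample and independence statistics unchanged. We prove their theorem in a few lines, with no concentration inequality, union bound or expansion into $V$-statistics. Both statistics are quadratic forms in a vector of $\ell^1$-norm at most 2, so the variance of a single sample mean controls their error. The proof uses fewer assumptions and gives explicit growth conditions: with $N$ sets, the smallest set must outgrow $N^2$ under the null and $N$ under the alternative. We show separately that both conditions are optimal for the two-sample test over Lipschitz kernels, and that $\sqrt N$ can replace them for Gaussian kernels.

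## 1 Introduction

A hypothesis test is calibrated through the distribution of its statistic. For the Maximum Mean Discrepancy (MMD) and the Hilbert–Schmidt Independence Criterion (HSIC), the large-sample distributions are classical [2, 3]. They are derived for examples that are observed exactly.

Often an example is a *set* of measurements, such as the readings taken from one patient, and the object of interest is the distribution behind the set. Bellot and van der Schaar [1] introduced two statistics for such data, the RMMD and the RHSIC. Their main theorem (Propositions 1 and 2 of [1]) says that these have the same asymptotic distributions as the MMD and HSIC computed from the latent distributions. Their Appendix A.1.1 specifies the regime: set sizes must grow sufficiently fast relative to the number of sets.

The difficulty is that the entries of the kernel matrix are estimated, with dependent errors. The proof in [1] makes all these errors small simultaneously, through a tail bound and a union bound. This is more than the theorem needs. The statistics average the entries, so it is enough that each entry has a small *expected* error, and then dependence plays no role.

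This paper contributes the following.

1. A short, self-contained proof of the theorem, for both tests and under both hypotheses. It is the content of Appendices A.1 and A.2.
2. A proof of the random Fourier feature version by one further variance computation.
3. Examples showing that the growth conditions cannot be dropped, and two settings in which they can be relaxed. The main proof does not depend on these.

## 2 Background

Latent distributions $\mathbb P_1,\dots,\mathbb P_N$ on a measurable space $\mathcal X$ are drawn independently from a meta-distribution $\mathcal M_P$. Given the latent distributions, the $i$-th set $\{x_{i,s}\}_{s=1}^{n_i}$ is an i.i.d. sample from $\mathbb P_i$. A second collection of sets, of sizes $n'_j$, arises in the same way from distributions $\mathbb Q_j\sim\mathcal M_Q$. Set sizes are deterministic and may depend on $N$. We write $\eta$ for the smallest size in either collection.

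### 2.1 Embeddings of Distributions

Let $k$ be a bounded measurable kernel on $\mathcal X$, with reproducing kernel Hilbert space $\mathcal H_k$. We normalize so that $k(x,x)\le1$, which affects only constants. The mean embedding of $\mathbb P_i$ and its estimate are

$$
\mu_{\mathbb P_i}:=\int k(x,\cdot)\,d\mathbb P_i(x),\qquad
\hat\mu_{\mathbb P_i}:=\frac1{n_i}\sum_{s=1}^{n_i}k(x_{i,s},\cdot).
$$

Embeddings are compared through a second kernel $K$ [4], normalized so that $|K|\le1$. We call $K$ *$L_K$-Lipschitz* if

$$
|K(a,b)-K(a',b)|\le L_K\|a-a'\|_{\mathcal H_k}\quad\text{for all embeddings }a,a',b. \tag{1}
$$

The proof in [1] assumes that $K$ is shift invariant and that $K(\cdot,0)$ is $L_K$-Lipschitz, which implies (1). As in [1], the kernel evaluations are taken to be measurable. This is automatic when $\mathcal H_k$ is separable.

### 2.2 Hypothesis Testing with Kernels

Each statistic has an *oracle* version $T$, computed from the exact embeddings, and a computable version $\hat T$, computed from the estimates. Let $\theta$ be the population value. The classical limit theorems concern $NT$ under the null $\mathcal H_0$ and $\sqrt N(T-\theta)$ under the alternative $\mathcal H_1$ [2, 3].

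We prove that the asymptotic distributions coincide in the following strong form, with convergence in probability:

$$
N(\hat T-T)\to0\ \text{ under }\mathcal H_0,\qquad
\sqrt N(\hat T-T)\to0\ \text{ under }\mathcal H_1. \tag{2}
$$

By Slutsky's lemma, $N\hat T$ and $\sqrt N(\hat T-\theta)$ then inherit the limit laws of their oracle versions. No description of those laws is needed.

### 2.3 Related work

**The original proof.** We keep the outer plan of [1]: compare with the oracle, use the Lipschitz property, and conclude by Slutsky's lemma. We know of no other proof of the theorem. The table lists what changes.

| Step | In [1] | Here |
|---|---|---|
| Error of one embedding | Exponential tail bound quoted from [5] | Variance of a mean |
| Passing to all entries | Union bound | Linearity of expectation |
| Independence statistic | Expansion into three $V$-statistics | Same quadratic form as the MMD |
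| Random features | A second tail bound from [5] | Variance of a mean |

No rate is named in [1]. Carried out as written, its union bound asks for $\eta\gg N^2\log N$ under the null and $\eta\gg N\log N$ under the alternative. Our conditions contain this regime.

**Tests with estimated inputs.** The closest argument elsewhere is due to Wynne and Duncan [6, Section 6.1]. For functional data, they bound the change in the MMD estimator by the errors made in reconstructing the curves. They then transfer the central limit theorem under an assumption on those errors. Viewing the HSIC as an MMD for a product kernel is standard [2].

**Two-stage sampling.** The variance formula for an empirical embedding is also standard. It is the first step in a usual proof of the tail bound, as in [7, Appendix A.4], and our point is that one can stop there. Appendix B uses Hölder continuity of feature maps, as do Szabó et al. [8]. It also uses an idea that Bachoc et al. [9] developed for regression: an unbiased embedding gives Gaussian features a bias of order only $1/\eta$.

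## 3 Hypothesis Tests on Sets

**Outline of the argument.** Both tests are handled by the same two steps.

1. An estimated embedding has mean squared error at most $1/\eta$. Hence an entry of the kernel matrix has expected error at most $2L_K/\sqrt\eta$.
2. The statistic is $c^\top Gc$ for a kernel matrix $G$ and a fixed vector with $\|c\|_1\le2$. Hence its expected error is at most four times the largest expected error of an entry.

### 3.1 The two sample problem

We observe $N$ sets from $\mathcal M_P$ and $M$ sets from $\mathcal M_Q$, with $M$ of the same order as $N$. The null hypothesis is $\mathcal M_P=\mathcal M_Q$. With the uniform weights for which the theorem of [1] is stated,

$$
\widehat{\mathrm{RMMD}}^2:=\frac1{N^2}\sum_{i,j=1}^NK(\hat\mu_{\mathbb P_i},\hat\mu_{\mathbb P_j})
+\frac1{M^2}\sum_{i,j=1}^MK(\hat\mu_{\mathbb Q_i},\hat\mu_{\mathbb Q_j})
-\frac2{NM}\sum_{i=1}^N\sum_{j=1}^MK(\hat\mu_{\mathbb P_i},\hat\mu_{\mathbb Q_j}).
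$$

The oracle $\widehat{\mathrm{MMD}}^2$ is the same expression with $\mu$ in place of $\hat\mu$.

**Proposition 1 (Asymptotic distribution).** *If $K$ is $L_K$-Lipschitz, then*

$$
\mathbb E\left|\widehat{\mathrm{RMMD}}^2-\widehat{\mathrm{MMD}}^2\right|\le\frac{8L_K}{\sqrt\eta}.
$$

*Consequently the two statistics have the same asymptotic distribution, in the sense of (2), under the null if $\eta/N^2\to\infty$ and under the alternative if $\eta/N\to\infty$.*

*Proof.* See Appendix A.1.

The kernel need not be characteristic. That assumption in [1] serves only to make $\theta$ positive under every alternative.

### 3.2 The independence problem

Here the pairs $(\mathbb P_i,\mathbb Q_i)$, $i\le N$, are drawn from a joint meta-distribution $\mathcal M_{PQ}$. The null hypothesis is that $\mathcal M_{PQ}$ is the product of its marginals. The two sets in a pair may depend on each other in any way, for instance through shared observation times.

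Let $L$ be a kernel on the embeddings of the $\mathbb Q_i$, with $|L|\le1$. Put $\hat K_{ij}=K(\hat\mu_{\mathbb P_i},\hat\mu_{\mathbb P_j})$ and $\hat L_{ij}=L(\hat\mu_{\mathbb Q_i},\hat\mu_{\mathbb Q_j})$, and define $K_{ij}$ and $L_{ij}$ likewise from the exact embeddings. With $H=I-\frac1N\mathbf 1\mathbf 1^\top$, and the uniform weights of [1] taken outside the trace,

$$
\widehat{\mathrm{RHSIC}}:=\frac{\operatorname{Tr}(\hat KH\hat LH)}{N^2},\qquad
\widehat{\mathrm{HSIC}}:=\frac{\operatorname{Tr}(KHLH)}{N^2}.
$$

**Proposition 2 (Asymptotic distribution).** *If $K$ is $L_K$-Lipschitz and $L$ is $L_L$-Lipschitz, then*

$$
\mathbb E\left|\widehat{\mathrm{RHSIC}}-\widehat{\mathrm{HSIC}}\right|\le\frac{8(L_K+L_L)}{\sqrt\eta}.
$$

*Consequently the two statistics have the same asymptotic distribution, in the sense of (2), under the null if $\eta/N^2\to\infty$ and under the alternative if $\eta/N\to\infty$.*

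*Proof.* See Appendix A.2.

### 3.3 Practical remarks

Two variants used in [1] fit the same argument.

- **Unequal weights.** Suppose each sample carries fixed nonnegative weights summing to one, such as $n_i/\sum_ln_l$. Then $\|c\|_1$ is still 2, so Proposition 1 holds unchanged when the oracle is given the same weights.

- **Random features.** Suppose $k(x,y)=\mathbb E\,[2\cos(\langle\omega,x\rangle+b)\cos(\langle\omega,y\rangle+b)]$ for a random pair $(\omega,b)$, as holds for the Gaussian kernel [10]. Draw $m$ independent copies $(\omega_r,b_r)$, independently of the data. Represent each set by the average over its points of $\sqrt{2/m}\,(\cos(\langle\omega_r,x\rangle+b_r))_{r\le m}$. These vectors lie in $\mathbb R^m$ rather than $\mathcal H_k$. So that $K$ makes sense on both spaces, we take it to be a function of distance, like the Gaussian kernel used in [1].

**Proposition 3 (Random features).** *Let $K(a,a')=\kappa(\|a-a'\|)$, where $\kappa:[0,\infty)\to[-1,1]$ is $L_K$-Lipschitz, and likewise for $L$. With $m$ random features, the bounds of Propositions 1 and 2 hold with $1/\sqrt\eta$ replaced by $1/\sqrt\eta+\sqrt{2/m}$. Their conclusions therefore hold with $\min(\eta,m)$ in place of $\eta$.*

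*Proof.* See Appendix A.3.

## 4 Growth of the Set Sizes

We now ask how much the short proof gives away. In this section $M=N$ and the spaces $\mathcal H_k$ are separable. Different examples are independent, where an example is a latent distribution with its set or, in the independence problem, a pair of these.

### 4.1 Lipschitz kernels

**Proposition 4 (Necessity of growth).** *There is a bounded, characteristic, shift-invariant, 1-Lipschitz kernel for which the computable and oracle statistics have different limit laws in each of the following cases:*

*(a) a two-sample null with $\eta=N^2$;*

*(b) a two-sample alternative with $\eta=N$;*

*(c) an independence alternative with $\eta=N$.*

*Proof.* See Appendix B.2.

Thus the growth assumption in the appendix of [1] is a necessary part of the theorem, and $\eta\to\infty$ alone is not enough. Both conditions of Proposition 1 are optimal, as is the condition of Proposition 2 under the alternative. We do not claim optimality under the null of independence.

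### 4.2 Matched sizes and Gaussian kernels

**Proposition 5 (Smaller sets).**

*(a) Under the two-sample null, with $K$ Lipschitz and $n_i=n'_i$ for all $i$, (2) holds whenever $\eta\to\infty$.*

*(b) If $K$ and $L$ are Gaussian with fixed bandwidths, then (2) holds for both tests and both hypotheses whenever $\eta/\sqrt N\to\infty$.*

*Proof.* See Appendix B.3.

## 5 Conclusions

The limit theorems for kernel tests on sets follow from the variance of a sample mean and the triangle inequality. For the two-sample test, no finer argument can improve the resulting growth conditions under the same hypotheses. Smaller sets require more structure, such as matched set sizes or a Gaussian kernel.

# Appendix

- Section A proves the main theorem (A.1 and A.2) and its random feature version (A.3).
- Section B proves the complementary results of Section 4.

## A Proofs

### A.1 Asymptotic distribution of $\widehat{\mathrm{RMMD}}^2$

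*Proof of Proposition 1.* Consider one set, of size $n\ge\eta$, and condition on its latent distribution $\mathbb P$. The vectors $k(x_s,\cdot)-\mu_{\mathbb P}$ are independent and centred, so the cross terms vanish when their mean is squared:

$$
\mathbb E\left[\|\hat\mu_{\mathbb P}-\mu_{\mathbb P}\|^2\,\middle|\,\mathbb P\right]
=\frac{\int k(x,x)\,d\mathbb P(x)-\|\mu_{\mathbb P}\|^2}{n}\le\frac1\eta .
$$

Hence $\mathbb E\|\hat\mu_{\mathbb P}-\mu_{\mathbb P}\|\le1/\sqrt\eta$. Applying (1) in each argument gives, for any two sets, equal or not,

$$
\mathbb E\,|K(\hat\mu,\hat\mu')-K(\mu,\mu')|\le\frac{2L_K}{\sqrt\eta}. \tag{3}
$$

For random matrices $G,\hat G$ and a fixed vector $c$ with $\|c\|_1\le2$, the triangle inequality gives

$$
\mathbb E\,|c^\top\hat Gc-c^\top Gc|\le\sum_{a,b}|c_a||c_b|\,\mathbb E|\hat G_{ab}-G_{ab}|\le4\max_{a,b}\mathbb E|\hat G_{ab}-G_{ab}|. \tag{4}
$$

Let $\hat G$ and $G$ be the kernel matrices of the $N+M$ estimated and exact embeddings, and let $c=(\frac1N,\dots,\frac1N,-\frac1M,\dots,-\frac1M)$. The two quadratic forms are $\widehat{\mathrm{RMMD}}^2$ and $\widehat{\mathrm{MMD}}^2$, so (3) and (4) give the bound. Multiplying by $N$ or $\sqrt N$ gives (2), with convergence in $L^1$. ∎

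### A.2 Asymptotic distribution of $\widehat{\mathrm{RHSIC}}$

*Proof of Proposition 2.* Index $c$ and $G$ by pairs:

$$
c_{(i,j)}=\frac{H_{ij}}N,\qquad G_{(i,j),(q,r)}=K_{iq}L_{jr},\qquad \hat G_{(i,j),(q,r)}=\hat K_{iq}\hat L_{jr}.
$$

Then $c^\top Gc=\widehat{\mathrm{HSIC}}$, $c^\top\hat Gc=\widehat{\mathrm{RHSIC}}$ and $\|c\|_1=2-2/N$. Since both kernels are bounded by 1,

$$
|\hat K_{iq}\hat L_{jr}-K_{iq}L_{jr}|\le|\hat K_{iq}-K_{iq}|+|\hat L_{jr}-L_{jr}|.
$$

Now (3) and (4) give the bound, and (2) follows as before. ∎

This completes the proof of the main theorem.

### A.3 Extension to random Fourier features

*Proof of Proposition 3.* Condition on the data and fix two sets. Let $\rho$ be the difference of their empirical measures, $d$ the distance between their estimated embeddings, and $d_m$ the distance between their random feature vectors. Then $d_m^2$ is the mean of the $m$ i.i.d. variables

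$$
Y_r=2\left(\int\cos(\langle\omega_r,x\rangle+b_r)\,d\rho(x)\right)^2\in[0,8].
$$

We have $\mathbb EY_r=\iint k\,d\rho\,d\rho=d^2$, and so $\operatorname{Var}Y_r\le\mathbb EY_r^2\le8d^2$. If $d=0$, then $d_m=0$ almost surely. Otherwise

$$
\mathbb E|d_m-d|\le\frac{\mathbb E|d_m^2-d^2|}{d}\le\sqrt{\frac8m}.
$$

Random features therefore add at most $L_K\sqrt{8/m}=2L_K\sqrt{2/m}$ to the right side of (3), and likewise for $L$. The rest of both proofs is unchanged. ∎

## B Proofs for Section 4

### B.1 Background

For independent, bounded Hilbert space vectors $D_1,\dots,D_N$ with mean $\bar D$, the vanishing of cross terms gives

$$
\mathbb E\|\bar D-\mathbb E\bar D\|^2\le\frac1N\max_i\mathbb E\|D_i\|^2. \tag{5}
$$

Write $\Phi(a)=K(a,\cdot)$ and $\Psi(a)=L(a,\cdot)$. Each oracle statistic is a squared norm, $T=\|Z\|^2$.

- In the two-sample problem, $Z=\frac1N\sum_i\Phi(\mu_{\mathbb P_i})-\frac1N\sum_i\Phi(\mu_{\mathbb Q_i})$.
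- In the independence problem, $Z=A-B\otimes C$, where $A$, $B$ and $C$ are the averages of $\Phi(\mu_{\mathbb P_i})\otimes\Psi(\mu_{\mathbb Q_i})$, $\Phi(\mu_{\mathbb P_i})$ and $\Psi(\mu_{\mathbb Q_i})$.

Similarly $\hat T=\|\hat Z\|^2$, with estimated embeddings. All these averages have norm at most 1, and by (5) each is within $O_P(N^{-1/2})$ of its expectation. The two-sample null gives $\mathbb EZ=0$, and the null of independence gives $\mathbb EA=\mathbb EB\otimes\mathbb EC$. So $\|Z\|=O_P(N^{-1/2})$ under either null, while $\|Z\|\le2$ always. Since $|\hat T-T|\le\|\hat Z-Z\|\,(2\|Z\|+\|\hat Z-Z\|)$,

$$
\|\hat Z-Z\|=o_P(N^{-1/2})\quad\text{implies (2).} \tag{6}
$$

In the two-sample problem, put $\beta=\mathbb E(\hat Z-Z)$. By (1),

$$
\|\Phi(a)-\Phi(a')\|^2=K(a,a)-2K(a,a')+K(a',a')\le2L_K\|a-a'\|.
$$

Hence $\mathbb E\|\Phi(\hat\mu)-\Phi(\mu)\|^2\le2L_K/\sqrt\eta$ for every set. Applying (5) to each sample shows that

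$$
\hat Z=Z+\beta+o_P(N^{-1/2})\quad\text{whenever }\eta\to\infty. \tag{7}
$$

### B.2 Proof of Proposition 4

Let $\mathcal X=\{-1,1\}$ and $k(x,y)=xy$. Then $\mathcal H_k\cong\mathbb R$, and the embedding of a distribution is its mean, which determines it. Let $K(a,a')=L(a,a')=e^{-|a-a'|}$. This kernel is characteristic: a bounded continuous shift-invariant kernel on $\mathbb R$ is characteristic when its spectral measure has full support [11, Theorem 9], and here that measure is the Cauchy law.

Let $\mathcal M$ choose the uniform distribution on $\mathcal X$ with probability $p=1/3$, and the point mass $\delta_1$ otherwise. Sets drawn from a point mass have no embedding error. Let $\xi,\xi'$ be independent means of $n$ fair signs, and put

$$
u=\Phi(0)-\Phi(1),\qquad h_n=\mathbb E\Phi(\xi)-\Phi(0),\qquad\gamma=\sqrt{2/\pi}.
$$

We have $\mathbb E\xi=0$ and $\mathbb E\xi^2=1/n$. The central limit theorem and uniform integrability give $\mathbb E|\xi|\sim\gamma/\sqrt n$ and $\mathbb E|\xi-\xi'|\sim\sqrt2\,\gamma/\sqrt n$. Expanding the exponentials, with remainders of expectation $O(1/n)$, we obtain

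$$
\|h_n\|^2=\mathbb Ee^{-|\xi-\xi'|}-2\,\mathbb Ee^{-|\xi|}+1\sim\frac{(2-\sqrt2)\gamma}{\sqrt n},
$$

$$
\langle u,h_n\rangle=(\mathbb Ee^{-|\xi|}-1)-(\mathbb Ee^{\xi-1}-e^{-1})\sim-\frac\gamma{\sqrt n}.
$$

In all three cases take $\mathcal M_P=\mathcal M$, and let $t$ be the fraction of the $\mathbb P_i$ that are uniform. The limits below are in probability.

**(a)** Take $\mathcal M_Q=\mathcal M$, $n_i=N^2$ and $n'_j=N^3$. Let $t'$ be the fraction of the $\mathbb Q_j$ that are uniform. Then $Z=(t-t')u$ and $\beta=p(h_{N^2}-h_{N^3})$, and both have norm $O_P(N^{-1/2})$. Also $N\langle u,\beta\rangle=O(1)$ and $t-t'\to0$. By (7),

$$
N(\hat T-T)=2N\langle Z,\beta\rangle+N\|\beta\|^2+o_P(1)\to(2-\sqrt2)\gamma p^2.
$$

**(b)** Take every $\mathbb Q_j=\delta_1$, and all sets of size $N$. Then $Z=tu$, $t\to p$ and $\beta=ph_N$. By (7),

$$
\sqrt N(\hat T-T)=\sqrt N\left(2tp\langle u,h_N\rangle+p^2\|h_N\|^2\right)+o_P(1)\to-\sqrt2\,\gamma p^2.
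$$

**(c)** Take all sets of size $N$. Let $\varepsilon_i$ indicate that $\mathbb P_i$ is uniform. Set $\mathbb Q_i=\delta_{-1}$ if $\varepsilon_i=1$, and $\mathbb Q_i=\delta_1$ otherwise. With $v=\Psi(-1)-\Psi(1)\ne0$,

$$
\hat Z=\frac1N\sum_i(\varepsilon_i-t)\,\big(\Phi(\hat\mu_{\mathbb P_i})-\Phi(1)\big)\otimes v,
$$

and the same formula holds for $Z$ with exact embeddings. Terms with $\varepsilon_i=0$ vanish. Hence $\hat T$ and $T$ equal their values in (b) multiplied by $(1-t)^2\|v\|^2$, and

$$
\sqrt N(\hat T-T)\to-\sqrt2\,\gamma p^2(1-p)^2\|v\|^2.
$$

In each case the normalized oracle has a nondegenerate limit law, by the central limit theorem for $t$ and $t'$. The limit law of the computable statistic is its translate by a nonzero constant, and so differs from it. ∎

### B.3 Proof of Proposition 5

**(a)** The $i$-th examples of the two samples have the same law, so $\beta=0$. Apply (7) and then (6).

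**(b)** Let $g(z)=e^{-\|z\|^2/2}$. After the embeddings are divided by their bandwidths, $K$ and $L$ have the form $g(z-z')$. So does their product, on the direct sum of the two embedding spaces. Each average in B.1 is therefore an average of vectors $\Gamma(z_i)$, where $\langle\Gamma(z),\Gamma(z')\rangle=g(z-z')$. Its estimated version uses $\Gamma(z_i+\xi_i)$, where $\xi_i$ is the embedding error.

Condition on the latent distributions. Then $\xi_i$ is centred, and $\mathbb E\|\xi_i\|^2=O(1/\eta)$ by A.1. Moreover $\mathbb E\|\xi_i\|^4=O(1/\eta^2)$. Indeed, expand the fourth power of the norm of a sum of $n$ independent centred vectors of norm at most 2. A term has zero expectation if some index occurs exactly once, which leaves at most $3n^2$ terms, each at most 16. For pairs, apply this to each coordinate. All constants depend only on the bandwidths.

Put $D_i=\Gamma(z_i+\xi_i)-\Gamma(z_i)$, and let $\xi_i'$ be a conditionally independent copy of $\xi_i$. The inequalities $1-s\le e^{-s}\le1-s+s^2/2$ for $s\ge0$ give $\|D_i\|^2=2-2g(\xi_i)\le\|\xi_i\|^2$ and

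$$
\|\mathbb ED_i\|^2=\mathbb E\big[g(\xi_i-\xi_i')-2g(\xi_i)+1\big]\le\tfrac18\,\mathbb E\|\xi_i-\xi_i'\|^4=O(\eta^{-2}).
$$

The quadratic terms cancel here because $\mathbb E\|\xi_i-\xi'_i\|^2=2\,\mathbb E\|\xi_i\|^2$.

By Jensen's inequality these bounds survive removal of the conditioning. Then (5) yields

$$
\mathbb E\|\bar D\|^2=O\!\left(\frac1{\eta^2}+\frac1{N\eta}\right)=o\!\left(\frac1N\right).
$$

So each average changes by $o_P(N^{-1/2})$. Since $\|\hat B\otimes\hat C-B\otimes C\|\le\|\hat B-B\|+\|\hat C-C\|$, the same is true of $Z$ in both problems, and (6) applies. ∎
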